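\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Energy-Efficient Power and Rate Control with Finite Power and
Stationary Traffic: Existence and Efficiency of the Best Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint power and rate control game of Meshkati, Poor, Schwartz and
Balan is considered, in which each user maximizes its bits per joule under
a delay constraint. A Pareto-dominant Nash equilibrium is known to exist
for Poisson sources, a matched filter and large power limits when the
users' ``sizes'' add up to less than one. Here a necessary and sufficient
condition for the existence of a pure equilibrium is derived for finite
power limits, stationary sources, a bound on any one delay moment of order
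$q\ge1$, and any continuous monotone interference model. All pure
equilibria are found, and one of them Pareto-dominates the others. This
equilibrium is then compared with centralized choices of powers and rates.
Under average-delay constraints, if the interarrival times and delay bounds
are stretched by the factor $e/(e-1)$, then a feasible network has an
equilibrium in which every user is at least as energy efficient as in every
feasible allocation of the original network. For Poisson sources the factor
is $4-2\sqrt2$. Over the class of S-shaped packet success functions both
constants are optimal, even for the existence of an equilibrium. The
optimal constant is obtained for every $q\geq1$. For the matched filter
with total size below one and inactive power limits, a tight bound on the
loss without any stretching is also given.
\end{abstract}

\section{Introduction}\label{sec:intro}

A battery-powered terminal has to deliver its packets on time and with
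little energy. In a multiple-access network the power that it spends for
this purpose is interference to all other terminals. If each terminal sets
its own power and rate, it is therefore not clear that the network has a
stable operating point at which all quality of service (QoS) requirements
are met, or how much is lost at such a point in comparison with central
control.

Meshkati, Poor, Schwartz and Balan \cite{MPSB06} formulated this problem as
a power and rate control game (PRCG) with the bits-per-joule utility of
\cite{GM00}. They consider Poisson sources, average-delay constraints and a
matched filter, and take the maximum power to be large. The requirements of
user $k$ then determine a size $\Phi_k^*$. Their main theorem
\cite[Theorem~2]{MPSB06} states that if $\sum_k\Phi_k^*<1$, then the game
has a Nash equilibrium which Pareto-dominates the other equilibria. It does
not say what happens when this inequality fails or a power limit is
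reached, and it does not compare the equilibrium with allocations that are
not equilibria.

The closest later results are in \cite{MPSB09} and \cite{MGPS07}. In
\cite{MPSB09}, the same theorem is accompanied by a remark on how a
power-limited user would adjust its rate, but the equilibria are still
derived for large power limits. In \cite{MGPS07}, the choice of modulation
and the limit on the rate are included, again for Poisson sources and large
power limits. Energy-efficient games with QoS constraints have also been
studied for more general networks, with powers as the only strategies (see
\cite{Bacci}--\cite{ZSD}). Minimum-rate constraints are treated in
\cite{Bacci} and finite buffers in \cite{Varma}. In \cite{ZSD}, a
sufficient condition and a different necessary condition for feasibility of
the best responses are given for a delay-aware game with fixed rates and
power limits, and the equilibrium is compared numerically with a
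centralized algorithm. That equilibria of bits-per-joule games need not be
Pareto-optimal is well known \cite{SMG02}.

This work strengthens the theorem of \cite{MPSB06} in two ways. First, we
determine exactly when the PRCG has a pure equilibrium, and we show that a
Pareto-dominant one then always exists. This is done for finite power
limits, stationary sources, a constraint on the $q$th moment of the delay
($q\ge1$) and continuous monotone interference. For the matched filter the
condition is a single inequality involving two sizes per user. Second, we
show that, after the sources are slowed by a constant factor, this
equilibrium dominates \emph{all} feasible choices of powers and rates for
the original sources. Slowing a source means stretching its interarrival
times and its delay bound. The smallest factor that works for all networks
and all S-shaped packet success functions is
\[
 \frac{\theta_q}{1-e^{-\theta_q}},\qquad \theta_q=\Gamma(q+1)^{1/q}.
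\]
For average delay this is $e/(e-1)$, and it drops to $4-2\sqrt2$ if the
sources are Poisson. We are not aware of an earlier efficiency guarantee
for the PRCG. Both results rest on a sharp comparison between queues with
different retransmission probabilities (Theorem~\ref{th:queue}).

Several of our tools are standard. The monotone power iteration is that of
Yates \cite{Yates}. The principle that the smallest equilibrium is the best
one is familiar from supermodular games \cite{MR90} and was used for power
control in \cite{SMG02}. Comparing an equilibrium with an optimum that
carries more traffic is an idea from the work of Roughgarden and Tardos on
selfish routing \cite{RT02}. The lower bound in Theorem~\ref{th:queue}(a)
is an instance of the classical convex ordering of queues \cite{Stoyan}.
The upper bound measures one server against a reference server, as in the
analysis of guaranteed-rate scheduling \cite{GLV97}.

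Section~\ref{sec:model} presents the model and the queueing inequality.
Best responses are computed in Section~\ref{sec:game}, and the equilibria
in Section~\ref{sec:NE}. Section~\ref{sec:eff} contains the efficiency
bounds and the examples that match them. Consequences for admission control
and numerical values follow in Sections~\ref{sec:adm} and~\ref{sec:num},
and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

There are $K$ users sharing a bandwidth $B$. User $k$ sends packets of $M$
bits at a rate $R_k\in(0,B]$ and a power $p_k\in(0,P_k]$, where
$P_k<\infty$. Its signal-to-interference-plus-noise ratio (SIR) is
\begin{equation}\label{eq:sir}
 \gamma_k=\frac{B\,p_k}{R_k\,I_k(p)} .
\end{equation}
The effective interference $I_k$ is any positive, continuous and
nondecreasing function of $p\in[0,\infty)^K$ that does not depend on $p_k$.
This allows, for example, several cells with arbitrary cross gains. The
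\emph{matched filter} model of \cite{MPSB06} is
\begin{equation}\label{eq:mf}
 I_k(p)=\frac{\sigma^2+\sum_{j\ne k}h_jp_j}{h_k},
\end{equation}
with channel gains $h_j>0$ and noise power $\sigma^2>0$. As in
\cite{MPSB06}, powers, rates and interference do not vary with the states
of the queues.

Each transmission succeeds independently with probability $f(\gamma_k)$,
and a packet is repeated until it succeeds. The function $f$ is continuous
and strictly increasing, with $f(0)=0$ and $f(\infty)=1$. We assume that
\[
 \psi(\gamma)=f(\gamma)/\gamma
\]
is strictly increasing on $(0,\gamma^*]$ and strictly decreasing on
$[\gamma^*,\infty)$ for some $\gamma^*>0$, and we put $f^*=f(\gamma^*)$.
This holds when $f$ is \emph{S-shaped}, by which we mean continuously
differentiable, strictly convex up to some positive point and strictly
concave beyond it.

The packets of a user are served in order of arrival. Their interarrival
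times form a stationary sequence that is independent of the transmission
errors. Dependence between interarrival times and batch arrivals are
allowed. Let us drop the index $k$ for the rest of this section. Give a
typical packet the number 1 and its predecessors the numbers $2,3,\dots$,
and let packet $l$ arrive $t_l$ seconds before packet 1, so that
$0=t_1\le t_2\le\cdots$.

For $x\in(0,1]$, let $\mathcal L_x$ be the law of $xN$, where $N$ is
geometric on $\{1,2,\dots\}$ with success probability $x$. Let
$\mathcal L_0$ be the exponential law with mean one. All these laws have
mean one. If the success probability is $x$ and the goodput is $g=Rx$, the
service times are $(M/g)X_l$ with $X_l$ independent of law $\mathcal L_x$.
By Loynes' formula \cite{Loynes}, the steady-state delay, including
service, is
\begin{equation}\label{eq:loynes}
 W(g,x)=\sup_{l\ge1}\Big\{\frac Mg\sum_{i=1}^lX_i-t_l\Big\}.
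\end{equation}
We use \eqref{eq:loynes} for $x=0$ as well. Fix $q\in[1,\infty)$. The QoS
constraint is $\|W\|_q=(\E W^q)^{1/q}\le D$, so that $q=1$ is a constraint
on the average delay. Define the \emph{required goodput}
\[
 G(x)=\inf\{g>0:\ \|W(g,x)\|_q\le D\},\qquad 0\le x\le1 .
\]
The term $l=1$ in \eqref{eq:loynes} shows that $G(x)\ge M/D$. If
$g_n\downarrow g$, then $W(g_n,x)\uparrow W(g,x)$, so a finite infimum is
attained by monotone convergence. The QoS constraint is thus equivalent to
\begin{equation}\label{eq:qos}
 Rf(\gamma)\ge G(f(\gamma)).
\end{equation}
For a Poisson source of rate $\lambda$ and $q=1$, the Pollaczek--Khinchine
formula gives (see \cite{MPSB06})
\begin{equation}\label{eq:poisson}
 G(x)=\frac{M(1+\lambda D)}{2D}\big(1+\sqrt{1-xv}\,\big),\qquad
 v=\frac{2\lambda D}{(1+\lambda D)^2}\le\frac12 .
\end{equation}

A general source has no such formula, but it can be compared with a
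periodic one. Let $\kappa_q$ denote the function $G$ of the source with
$t_l=l-1$ and $M=D=1$. In other words, $\kappa_q(y)$ is the least $c$ with
$\|V(c,y)\|_q\le1$, where
\begin{equation}\label{eq:V}
 V(c,y)=\sup_{n\ge1}\Big\{\frac1c\sum_{i=1}^nY_i-(n-1)\Big\}
\end{equation}
and the $Y_i$ are independent of law $\mathcal L_y$.

We will use three classical facts. Let $U$ be the supremum of a random walk
that starts at zero and has i.i.d.\ steps distributed as $\xi$.
\begin{itemize}
\item[(F1)] If $a>0$ and $\E e^{a\xi}\le1$, then $\Pr\{U>z\}\le e^{-az}$
for all $z\ge0$ \cite{King64}.
\item[(F2)] If $\E\xi<0$, then $\E U\le\mathrm{Var}(\xi)/(2|\E\xi|)$
\cite{King62}.
\item[(F3)] In the D/M/1 queue with unit interarrival times and service
rate $c>1$, the steady-state delay including service is exponential, and
its rate is the positive root $a$ of $a=c(1-e^{-a})$ \cite{GH85}.
\end{itemize}
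Note that $\theta_q=\Gamma(q+1)^{1/q}$ is the $q$-norm of an exponential
variable with mean one.

\begin{theorem}\label{th:queue}
\begin{itemize}
\item[(a)] For every stationary source and all $x\in(0,1]$ and $y\in[0,1]$,
\begin{equation}\label{eq:compare}
 G(x)\le G(xy)\le\kappa_q(y)\,G(x).
\end{equation}
\item[(b)] The function $\kappa_q$ is nonincreasing and is continuous at
$0$ and at $1$. Moreover,
\[
 \kappa_q(1)=1,\qquad \kappa_q(0)=\frac{\theta_q}{1-e^{-\theta_q}},\qquad
 \kappa_1(y)\le1+\sqrt{\frac{1-y}2}.
\]
\item[(c)] If $G(1)<\infty$, then $G$ is finite, nonincreasing and
continuous on $(0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $N_1,N_2,\dots$ be geometric with success probability $x$ and let
$Y_1,Y_2,\dots$ have law $\mathcal L_y$, all independent of each other and
of the arrivals. Put $n_0=0$ and $n_l=N_1+\dots+N_l$. A geometric sum of
geometric variables is geometric, and a geometric sum of exponential
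variables is exponential. Hence the variables
$x\sum_{n_{l-1}<i\le n_l}Y_i$, $l\geq1$, are independent with law
$\mathcal L_{xy}$. With $\tau=Mx/g$, we may therefore take, for every
$c>0$,
\[
 W(g,x)=\sup_{l\ge1}\{\tau n_l-t_l\},\qquad
 W(cg,xy)=\sup_{l\ge1}\Big\{\frac\tau c\sum_{i=1}^{n_l}Y_i-t_l\Big\}.
\]
Let $\mathcal F$ be the $\sigma$-field generated by all $N_l$ and $t_l$.
For $c=1$, the conditional mean of the $l$th term of the second supremum
given $\mathcal F$ is the $l$th term of the first. Thus
$\E[W(g,xy)\mid\mathcal F]\ge W(g,x)$, and Jensen's inequality gives
$\|W(g,xy)\|_q\ge\|W(g,x)\|_q$. This proves the lower bound.

For the upper bound we may assume that $g=G(x)$ and $c=\kappa_q(y)$ are
finite. By \eqref{eq:V}, $c^{-1}\sum_{i\le n_l}Y_i\le n_l-1+V(c,y)$ for
every $l$. Therefore
\[
 W(cg,xy)\le\big(W(g,x)-\tau\big)+\tau V(c,y).
\]
The first term is $\mathcal F$-measurable, and it is nonnegative because
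$W(g,x)\ge\tau N_1\ge\tau$. The variable $V(c,y)$ is independent of
$\mathcal F$ and has $q$-norm at most one. Minkowski's inequality, applied
conditionally on $\mathcal F$, now gives
\[
 \E[W(cg,xy)^q\mid\mathcal F]^{1/q}\le\big(W(g,x)-\tau\big)+\tau=W(g,x).
\]
Hence $\|W(cg,xy)\|_q\le D$, that is, $G(xy)\le cg$.

(b) Monotonicity is the lower bound in (a) for the periodic source. Since
$V(c,1)$ equals $1/c$ for $c\ge1$ and is infinite for $c<1$, we have
$\kappa_q(1)=1$. By (F3), $\|V(c,0)\|_q=\theta_q/a$ when $c=a/(1-e^{-a})$.
The last expression increases from $1$ to $\infty$ as $a$ runs through
$(0,\infty)$, and $V(c,0)$ is nonincreasing in $c$. This gives the value of
$\kappa_q(0)$.

For continuity at $0$, take $Y_i=y\lceil E_i/|\ln(1-y)|\rceil$ with $E_i$
independent of law $\mathcal L_0$. Then $Y_i\to E_i$ as $y\to0$, so
$\liminf_{y\to0}V(c,y)\ge V(c,0)$ pointwise. If $c<\kappa_q(0)$, Fatou's
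lemma gives $\liminf_{y\to0}\|V(c,y)\|_q>1$. Hence
$c<\kappa_q(y)\le\kappa_q(0)$ for all small $y$.

Next let $c>1$ and write $V(c,y)=Y_1/c+U$, where $U$ is the supremum of the
random walk with steps $Y_i/c-1$, $i\ge2$. Choose $a>0$ with
$1/c+\theta_q/a<1$. As $y\to1$, we have $\|Y_1\|_q\to1$ and
$\E e^{a(Y_1/c-1)}\to e^{a(1/c-1)}<1$. For $y$ near 1, (F1) then gives
$\|U\|_q\le\theta_q/a$, and so $\|V(c,y)\|_q\le1$. Thus
$1\le\kappa_q(y)\le c$ for such $y$, which proves continuity at $1$.
Finally, $\mathrm{Var}(Y_1)=1-y$, so (F2) gives
\[
 \E V(c,y)\le\frac1c+\frac{1-y}{2c(c-1)} .
\]
For $y<1$ the right side equals one at $c=1+\sqrt{(1-y)/2}$.

(c) By (a) and (b), $G(x)\le\kappa_q(0)G(1)<\infty$. For $0<x'\le x\le1$ we
have $1\le G(x')/G(x)\le\kappa_q(x'/x)$, and the right side tends to one as
$x'/x\to1$.
\end{proof}

\section{The Joint Power and Rate Control Game}\label{sec:game}

The utility of user $k$ is its goodput per unit of power. By
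\eqref{eq:sir},
\begin{equation}\label{eq:util}
 u_k=\frac{R_kf(\gamma_k)}{p_k}=\frac{B\,\psi(\gamma_k)}{I_k(p)} .
\end{equation}
Given the other users' powers, a strategy
$(p_k,R_k)\in(0,P_k]\times(0,B]$ is \emph{feasible} if it satisfies
\eqref{eq:qos} with the user's own function $G_k$. A \emph{best response}
is a feasible strategy of maximum utility. An allocation $(p,R)$ is
feasible if every user's strategy is feasible, and it is a \emph{Nash
equilibrium} if every user's strategy is a best response. These are the
notions used in \cite{MPSB06}; in particular, strategies are pure. A
feasible strategy has $B>R_kf(\gamma_k)\ge G_k(1)$. We therefore assume
from now on that $G_k(1)<B$ for all $k$, since otherwise there is neither a
feasible allocation nor an equilibrium.

The following observation will be used more than once.
\begin{itemize}
\item[(M)] If $(p_k,R_k)$ is feasible against interference $I$ and
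$0<I'\le I$, then $(p_kI'/I,R_k)$ gives the same SIR against $I'$. It is
therefore feasible, and its utility is $I/I'$ times as large.
\end{itemize}

Define
\begin{equation}\label{eq:s}
 \Omega_k(\gamma)=\frac{G_k(f(\gamma))}{f(\gamma)},\qquad
 s_k(\gamma)=\gamma\,\Omega_k(\gamma)=\frac{G_k(f(\gamma))}{\psi(\gamma)} .
\end{equation}
The QoS constraint reads $R_k\ge\Omega_k(\gamma_k)$. By
Theorem~\ref{th:queue}(c), $\Omega_k$ is continuous and decreases strictly
from $\infty$ to $G_k(1)$. So there is a unique $\underline\gamma_k$ with
$\Omega_k(\underline\gamma_k)=B$, and the rate limit permits exactly the
SIRs $\gamma\ge\underline\gamma_k$. On this range $\psi$ is maximized only
at $\gamma_k^*=\max\{\gamma^*,\underline\gamma_k\}$. Let
\[
 s_k^*=s_k(\gamma_k^*),\qquad
 s_k^\circ=\min_{\gamma\ge\underline\gamma_k}s_k(\gamma)\le s_k^* .
\]
The minimum exists and is positive because $s_k$ is continuous and
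$s_k(\gamma)\ge\gamma G_k(1)$.

Part (iii) of the next theorem is known for Poisson sources, average delay
and large power limits \cite{MPSB06,MGPS07}. Part (ii) makes precise the
remark in \cite{MPSB09} on power-limited users.

\begin{theorem}\label{th:BR}
Fix the powers of the other users and let $b=BP_k/I_k(p)$.
\begin{itemize}
\item[(i)] If $b<s_k^\circ$, then user $k$ has no feasible strategy.
\item[(ii)] If $s_k^\circ\le b<s_k^*$, then the only best response is
$(P_k,\Omega_k(\gamma))$, where $\gamma$ is the smallest solution of
$s_k(\gamma)=b$ above $\gamma_k^*$.
\item[(iii)] If $b\ge s_k^*$, then the best responses are the strategies
with SIR $\gamma_k^*$ and
$\Omega_k(\gamma_k^*)\le R_k\le\min\{B,b/\gamma_k^*\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Describe a strategy by $(\gamma,R_k)$, so that $p_k=\gamma R_kI_k(p)/B$. It
is feasible if and only if
\begin{equation}\label{eq:range}
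 \Omega_k(\gamma)\le R_k\le\min\{B,b/\gamma\}.
\end{equation}
The set of attainable SIRs is thus the compact set
$A=\{\gamma\ge\underline\gamma_k:s_k(\gamma)\le b\}$, and by
\eqref{eq:util} the user maximizes $\psi$ over $A$. In case (i), $A$ is
empty. In case (iii), $A$ contains $\gamma_k^*$, and the claim follows from
\eqref{eq:range}.

Consider case (ii). If $\underline\gamma_k\le\gamma\le\gamma_k^*$, then
$G_k(f(\gamma))\ge G_k(f(\gamma_k^*))$ and
$\psi(\gamma)\le\psi(\gamma_k^*)$, so $s_k(\gamma)\ge s_k^*>b$. Hence the
nonempty set $A$ lies above $\gamma_k^*$, where $\psi$ is strictly
decreasing, and the only optimal SIR is $\gamma=\min A$. Continuity gives
$s_k(\gamma)=b$. Then \eqref{eq:range} forces
$R_k=\Omega_k(\gamma)=b/\gamma$, and so $p_k=P_k$.
\end{proof}

\section{Nash Equilibrium for the PRCG}\label{sec:NE}

Define a map $T$ on power vectors by
\[
 T_k(p)=\min\Big\{P_k,\ \frac{s_k^*I_k(p)}B\Big\}.
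\]
By Theorem~\ref{th:BR}, $T_k(p)$ is the lowest power used in a best
response, whenever a best response exists. The map $T$ is continuous,
nondecreasing and bounded. Hence its iterates $T^n(0)$ increase to a fixed
point $\hat p$. Induction on $n$ shows that, for $p\geq 0$,
\begin{equation}\label{eq:least}
 T(p)\le p\quad\Longrightarrow\quad\hat p\le p ,
\end{equation}
where vectors are compared componentwise.

\begin{theorem}\label{th:NE}
The PRCG has a Nash equilibrium if and only if
\begin{equation}\label{eq:exist}
 s_k^\circ\,I_k(\hat p)\le BP_k\qquad\text{for all }k .
\end{equation}
The power vectors of the equilibria are exactly the solutions of
\begin{equation}\label{eq:all}
 s_k^\circ I_k(p)\le BP_k,\qquad
 T_k(p)\le p_k\le\min\{P_k,\gamma_k^*I_k(p)\}\qquad\text{for all }k,
\end{equation}
and the powers determine the rates. If \eqref{eq:exist} holds, then
$\hat p$ is the power vector of an equilibrium. This equilibrium is
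Pareto-dominant: in no other equilibrium does any user have a higher
utility or a lower power.
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:all} says that user $k$ is in case (ii)
or (iii) of Theorem~\ref{th:BR}. In case (iii), the best-response powers
$\gamma_k^*R_kI_k(p)/B$ fill the interval from $s_k^*I_k(p)/B=T_k(p)$ to
$\min\{P_k,\gamma_k^*I_k(p)\}$. In case (ii), we have
$P_k<s_k^*I_k(p)/B\le\gamma_k^*I_k(p)$, because
$\Omega_k(\gamma_k^*)\le B$. The interval in \eqref{eq:all} is then the
single point $P_k$, which is the best-response power. In both cases each
such power belongs to exactly one best response. This proves the
description of the equilibria.

Since $T(\hat p)=\hat p$ and $T_k(p)\le\min\{P_k,\gamma_k^*I_k(p)\}$ for
every $p$, condition \eqref{eq:exist} implies that $\hat p$ solves
\eqref{eq:all}. Conversely, let $p$ solve \eqref{eq:all}. Then $\hat p\le p$
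by \eqref{eq:least}. Hence $I_k(\hat p)\le I_k(p)$, and \eqref{eq:exist}
follows. By (M), a best response against $I_k(\hat p)$ has at least the
utility of a best response against $I_k(p)$.
\end{proof}

User $k$ can evaluate $T_k$ from its own parameters and its measured
interference, so the iteration that leads to $\hat p$ is distributed.

For the matched filter, \eqref{eq:exist} can be tested without iterating.
Define the \emph{size} and the \emph{minimum size} of user $k$ by
\[
 \Phi_k^*=\frac{s_k^*}{s_k^*+B},\qquad
 \Phi_k^\circ=\frac{s_k^\circ}{s_k^\circ+B}\le\Phi_k^*,
\]
and let $Z_0=\min_kh_kP_k/\Phi_k^\circ$.

\begin{theorem}\label{th:MF}
For the matched filter, the PRCG has a Nash equilibrium if and only if
\begin{equation}\label{eq:MF}
 F(Z_0)\le1,\qquad\text{where}\quad
 F(Z)=\frac{\sigma^2}Z+\sum_{k=1}^K\min\Big\{\Phi_k^*,\frac{h_kP_k}Z\Big\}.
\end{equation}
The Pareto-dominant equilibrium then has powers
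$\hat p_k=\min\{P_k,\Phi_k^*\hat Z/h_k\}$, where $\hat Z$ is the unique
solution of $F(Z)=1$.
\end{theorem}

\begin{proof}
Put $\hat Z=\sigma^2+\sum_jh_j\hat p_j$. The equation
$\hat p_k=T_k(\hat p)$ says that $z=h_k\hat p_k$ solves
$z=\min\{h_kP_k,\,s_k^*(\hat Z-z)/B\}$. The right side is nonincreasing in
$z$, so the solution is unique. Substitution shows that it is
$\min\{h_kP_k,\Phi_k^*\hat Z\}$. Summing over $k$ gives $F(\hat Z)=1$, and
this determines $\hat Z$ because $F$ is strictly decreasing.

Condition \eqref{eq:exist} for user $k$ reads
$s_k^\circ(\hat Z-h_k\hat p_k)\le Bh_kP_k$. If $\hat p_k=P_k$, this is
equivalent to $\Phi_k^\circ\hat Z\le h_kP_k$. If $\hat p_k<P_k$, then both
of these inequalities hold, since they hold with $s_k^*$ and $\Phi_k^*$ in
place of $s_k^\circ$ and $\Phi_k^\circ$. Hence \eqref{eq:exist} is
equivalent to $\hat Z\le Z_0$, that is, to $F(Z_0)\le1$.
\end{proof}

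Suppose that the total size $L=\sum_k\Phi_k^*$ satisfies
\begin{equation}\label{eq:large}
 L<1\qquad\text{and}\qquad h_kP_k\ge\frac{\sigma^2\Phi_k^*}{1-L}
 \quad\text{for all }k .
\end{equation}
Then $\hat Z=\sigma^2/(1-L)$, every user is in case (iii) of
Theorem~\ref{th:BR}, and the Pareto-dominant equilibrium has
\begin{equation}\label{eq:old}
 \hat p_k=\frac{\sigma^2\Phi_k^*}{h_k(1-L)},\qquad
 \hat R_k=\Omega_k(\gamma_k^*),\qquad
 \hat u_k=\frac{Bh_k\psi(\gamma_k^*)}{\sigma^2}\,\frac{1-L}{1-\Phi_k^*}.
\end{equation}
For Poisson sources, $q=1$ and $\gamma_k^*=\gamma^*$, this special case is
Theorem~2 of \cite{MPSB06}.

\section{Efficiency of the Nash Equilibrium}\label{sec:eff}

We now compare the Pareto-dominant equilibrium with all feasible
allocations. For $c\ge1$, let PRCG$(c)$ be the game in which every source
is \emph{slowed} by $c$, meaning that its interarrival times and its delay
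bound are multiplied by $c$. Nothing else is changed. By
\eqref{eq:loynes}, this replaces $G_k$ by $G_k/c$.

For the matched filter, slowing is the same as widening the band at fixed
power spectral densities. Indeed, keep the original sources and multiply
$B$, $\sigma^2$ and all $P_k$ by $c$. The map $(p,R)\mapsto(cp,cR)$ takes
PRCG$(c)$ onto this game and preserves SIRs, feasibility and utilities.

The relevant parameter of the sources is
\[
 \beta=\max_k\frac{G_k(f^*)}{G_k(1)}\ge1 .
\]

\begin{theorem}\label{th:aug}
Suppose that the PRCG has a feasible allocation, and let $c\ge\beta$. Then
PRCG$(c)$ has a Nash equilibrium. In its Pareto-dominant equilibrium, every
user has at least the utility, and at most the power, that it has in any
feasible allocation of the original PRCG. For arbitrary stationary sources,
\begin{equation}\label{eq:betagen}
 \beta\le\kappa_q(f^*)\le\frac{\theta_q}{1-e^{-\theta_q}},
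\end{equation}
and the last constant is $e/(e-1)$ for $q=1$. For Poisson sources and
$q=1$,
\begin{equation}\label{eq:betapoi}
 \beta\le\frac{2+\sqrt{4-2f^*}}{2+\sqrt2}<4-2\sqrt2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $(p,R)$ be feasible in the original game, with SIRs $\gamma_k$. Write
$\gamma_k'$, $s_k'$, $T'$ and $p'$ for the quantities $\gamma_k^*$,
$s_k^*$, $T$ and $\hat p$ of PRCG$(c)$. They do not depend on $(p,R)$.
Since $\Omega_k(\gamma_k)/c\le R_k\le B$, the rate limit permits the SIR
$\gamma_k$ in PRCG$(c)$. Hence $\psi(\gamma_k')\ge\psi(\gamma_k)$. Since
$\gamma_k'\ge\gamma^*$ and $G_k$ is nonincreasing,
\[
 G_k(f(\gamma_k'))\le G_k(f^*)\le c\,G_k(1)\le c\,R_kf(\gamma_k).
\]
It follows that
\[
 s_k'=\frac{G_k(f(\gamma_k'))}{c\,\psi(\gamma_k')}
 \le\frac{R_kf(\gamma_k)}{\psi(\gamma_k)}=R_k\gamma_k=\frac{Bp_k}{I_k(p)} .
\]
Thus $T'(p)\le p$, and $p'\le p$ by \eqref{eq:least}. Consequently
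$s_k'I_k(p')\le Bp_k\le BP_k$. So \eqref{eq:exist} holds for PRCG$(c)$, and
at $p'$ every user is in case (iii) of Theorem~\ref{th:BR}. The utility of
user $k$ there is
$B\psi(\gamma_k')/I_k(p')\ge B\psi(\gamma_k)/I_k(p)$, as claimed.

Inequality \eqref{eq:betagen} is Theorem~\ref{th:queue} with $x=1$ and
$y=f^*$. For a Poisson source, \eqref{eq:poisson} gives
$\ln\big(G(f^*)/G(1)\big)=H(f^*v)-H(v)$, where $H(v)=\ln(1+\sqrt{1-v})$.
The function $H$ is decreasing and concave. Hence the derivative of this
difference in $v$, which is $|H'(v)|-f^*|H'(f^*v)|$, is positive. The ratio
is therefore largest at $v=1/2$, and this gives \eqref{eq:betapoi}.
\end{proof}

These constants do not depend on the number of users, the interference
model or the power limits. We show next that they cannot be lowered, even
for a matched filter with an arbitrarily large common power limit.

\begin{theorem}\label{th:sharp}
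Fix a stationary source and a delay bound with $G(1)<\infty$. Let
$x\in(0,1)$ and $1\le c<G(x)/G(1)$. Then there are an S-shaped $f$ with
$f^*=x$ and a matched-filter network, all of whose users have this source
and delay bound, with the following property. For every common power limit
$P\ge\sigma^2$, the PRCG has a feasible allocation but PRCG$(c)$ has no
Nash equilibrium.

Consequently, the first bounds in \eqref{eq:betagen} and
\eqref{eq:betapoi} are the smallest factors that guarantee an equilibrium
for all S-shaped $f$ with a given $f^*$, and the second bounds are the
smallest that do so for all S-shaped $f$.
\end{theorem}

\begin{proof}
For an integer $m\ge1$, define
\begin{equation}\label{eq:fm}
 f_m(\gamma)=
 \begin{cases}
  2\gamma^2/x-\gamma^3/x^2, & 0\le\gamma\le x,\\[1mm]
  x+(1-x)\,z\,(1+z^m)^{-1/m}, & \gamma\ge x,\ \ z=\dfrac{\gamma-x}{1-x}.
 \end{cases}
\end{equation}
The derivative of the second piece is $(1+z^m)^{-1-1/m}$. Hence $f_m$ is
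continuously differentiable and increases from 0 to 1. It is strictly
convex below $2x/3$ and strictly concave above. Since $f_m(x)=x$ and
$f_m'(x)=1$, we have $\gamma^*=f^*=x$ and $\psi(\gamma^*)=1$. Also
$f_m(1)=x+(1-x)2^{-1/m}\to1$. By Theorem~\ref{th:queue}(c), the rate needed
at SIR one satisfies
\begin{equation}\label{eq:rm}
 r_m=\frac{G(f_m(1))}{f_m(1)}\longrightarrow G(1)\qquad(m\to\infty).
\end{equation}

Take $f=f_m$ with $m$ so large that $c\,r_m<G(x)$. Then take $K$ so large
that
\[
 (K-2)\,G(x)\ge cKr_m\qquad\text{and}\qquad Kr_m\ge G(x)/x,
\]
and put $B=Kr_m$. The second inequality gives $G(1)<B$ and
$\gamma_k^*=\gamma^*$ in both games. Let $\Phi^*$ and $\Phi^\circ$ be the
common size and minimum size in PRCG$(c)$. They do not depend on the gains.
The first inequality gives
\[
 \Phi^*=\frac{G(x)}{G(x)+cB}\ge\frac1{K-1}.
\]
Choose $h_1=1$ and $h_k=\Phi^*/\Phi^\circ\ge1$ for $k\ge2$.

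In the original game, the allocation $p_k=\sigma^2/h_k\le P$, $R_k=r_m$
gives every user SIR one, so it is feasible. In PRCG$(c)$ we have
$Z_0=P/\Phi^\circ$, and $h_kP/Z_0=\Phi^*$ for $k\ge2$. Therefore
$F(Z_0)>(K-1)\Phi^*\ge1$, and by Theorem~\ref{th:MF} there is no
equilibrium.

For the last statement, a periodic source whose delay bound equals its
period has $G(x)/G(1)=\kappa_q(x)$, which tends to $\kappa_q(0)$ as $x\to0$
by Theorem~\ref{th:queue}(b). For $q=1$, a Poisson source with
$\lambda D=1$ has $G(x)/G(1)=(2+\sqrt{4-2x})/(2+\sqrt2)$, which tends to
$4-2\sqrt2$.
\end{proof}

Under \eqref{eq:large}, which is the regime studied in \cite{MPSB06}, the
same parameter $\beta$ bounds the loss without any slowing.

\begin{theorem}\label{th:loss}
Consider the matched filter and assume \eqref{eq:large}. In every feasible
allocation, the utility of every user $k$ satisfies
\begin{equation}\label{eq:loss}
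 u_k\le\frac{1-L/\beta}{1-L}\;\hat u_k ,
\end{equation}
where $\hat u_k$ is its utility at the Pareto-dominant equilibrium. For
each common source and delay bound, each $f^*\in(0,1)$ and each
$L\in(0,1)$, this factor is the supremum of $u_k/\hat u_k$ over such
networks with S-shaped $f$.
\end{theorem}

\begin{proof}
For $\gamma\ge\underline\gamma_j$, we have
\[
 s_j^*\le\frac{G_j(f^*)}{\psi(\gamma_j^*)}
 \le\frac{\beta\,G_j(1)}{\psi(\gamma)}\le\beta s_j(\gamma).
\]
Hence $s_j^*\le\beta s_j^\circ$, and
$\Phi_j^\circ\ge s_j^\circ/(s_j^*+B)\ge\Phi_j^*/\beta$. Given a feasible
allocation, put $Z=\sigma^2+\sum_jh_jp_j$ and $\phi_j=h_jp_j/Z$. Then
$B\phi_j/(1-\phi_j)=R_j\gamma_j\ge s_j^\circ$, that is,
\begin{equation}\label{eq:share}
 \phi_j\ge\Phi_j^\circ .
\end{equation}
Since $\sigma^2=Z(1-\sum_j\phi_j)$, \eqref{eq:util} gives
\[
 u_k=\frac{Bh_k\psi(\gamma_k)}{\sigma^2}
 \Big(1-\frac{\sum_{j\ne k}\phi_j}{1-\phi_k}\Big).
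\]
The bracket is nonincreasing in each of $\phi_1,\dots,\phi_K$. It is
therefore at most
\[
 \frac{1-\sum_j\Phi_j^\circ}{1-\Phi_k^\circ}\le\frac{1-L/\beta}{1-\Phi_k^*}.
\]
Together with $\psi(\gamma_k)\le\psi(\gamma_k^*)$ and \eqref{eq:old}, this
proves \eqref{eq:loss}.

For tightness, take $f=f_m$ from \eqref{eq:fm} with $x=f^*$, where $m$ is
so large that $Lr_m<G(x)$. Take $K$ users with unit gains and
$B=G(x)(K/L-1)$. For large $K$ we have $r_m\le B$,
$\gamma_k^*=\gamma^*$ and $\Phi_k^*=L/K$. Put $\phi=r_m/(r_m+B)$, so that
$K\phi\to Lr_m/G(x)<1$ as $K\to\infty$. For large $K$ and large power
limits, the allocation $R_k=r_m$, $p_k=\sigma^2\phi/(1-K\phi)$ has SIR one
and is feasible. It gives
\[
 \frac{u_k}{\hat u_k}=f_m(1)\,\frac{1-K\phi}{1-\phi}\,\frac{1-L/K}{1-L}.
\]
Let $K\to\infty$ and then $m\to\infty$. By \eqref{eq:rm}, the ratio tends
to $(1-L/\beta)/(1-L)$.
\end{proof}

\section{Admission Control}\label{sec:adm}

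Consider the matched filter. An access point that wants the admitted users
to have an equilibrium should apply the test \eqref{eq:MF}. This differs
from the test for feasibility under central control, which is
\begin{equation}\label{eq:central}
 \frac{\sigma^2}{Z_0}+\sum_{k=1}^K\Phi_k^\circ\le1 .
\end{equation}
To see that \eqref{eq:central} is necessary, note that \eqref{eq:share}
gives $Z\le Z_0$, while $\sigma^2/Z+\sum_k\phi_k=1$. Conversely, if
\eqref{eq:central} holds, then $Z=\sigma^2/(1-\sum_k\Phi_k^\circ)\le Z_0$.
The powers $p_k=\Phi_k^\circ Z/h_k$ are then within the limits. With the
rates $\Omega_k(\gamma_k^\circ)$, where $\gamma_k^\circ$ attains
$s_k^\circ$, they give the SIRs $\gamma_k^\circ$ and form a feasible
allocation. Theorem~\ref{th:sharp} with $c=1$ shows that
\eqref{eq:central} does not imply \eqref{eq:MF}.

The rule $\sum_k\Phi_k^*<1$ of \cite{MPSB06} concerns operation at the SIR
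$\gamma^*$. It is not necessary for an equilibrium, however large the
finite power limits are. Take identical Poisson users with unit gains,
$q=1$ and an S-shaped $f$. We have $\psi'(\gamma^*)=0$ and
$f'(\gamma^*)>0$, and $G'<0$ by \eqref{eq:poisson}. So by \eqref{eq:s}
there is $\bar\gamma>\gamma^*$ with $s(\bar\gamma)<s(\gamma^*)$. Let $K$ be
large and let $(K-1)s(\bar\gamma)<B<(K-1)s(\gamma^*)$. Then
$K\Phi^\circ<1<K\Phi^*$, and yet
$F(Z_0)=\sigma^2\Phi^\circ/P+K\Phi^\circ\le1$ for every sufficiently large
common limit $P$.

Finally, an access point that may lower the power limits can close the gap
between \eqref{eq:MF} and \eqref{eq:central}. The argument holds for every
interference model of Section~\ref{sec:model}. Given a feasible allocation
$(p,R)$, replace each $P_k$ by $p_k$. In the new game $\hat p\le p$. By
(M), each user has a feasible strategy against $\hat p$ whose utility is at
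least that in $(p,R)$. By Theorems~\ref{th:BR} and~\ref{th:NE}, the new
game then has an equilibrium that is at least as good as $(p,R)$ for every
user.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the bounds of Theorems~\ref{th:aug}
and~\ref{th:loss}. Two of its rows use $f(\gamma)=(1-e^{-\gamma})^{100}$,
the function used in \cite{MPSB09}, for which $f^*\approx0.857$. In the row
for this $f$ and stationary sources, $\kappa_1(f^*)$ is bounded by
Theorem~\ref{th:queue}(b). The entries of these two rows are upper bounds
only, since our examples vary $f$. The other rows are optimal up to
rounding.

The load $L=1/2$ is of special interest, because it is shown in
\cite{MPSB06} that the total equilibrium utility of identical users is
largest near this load. At $L=1/2$, with Poisson sources, average-delay
constraints, inactive power limits and the above $f$, no feasible
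allocation improves the energy efficiency of any user by more than 2.8\%.

\begin{table}[ht]
\centering
\caption{A sufficient slowing factor, and the resulting bound on
$u_k/\hat u_k$ for the matched filter under \eqref{eq:large}. Values are
rounded up.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Sources & $q$ & $f$ & Slowing factor & $L=0.5$ & $L=0.9$\\
\hline\hline
Poisson & 1 & $(1-e^{-\gamma})^{100}$ & 1.029 & 1.028 & 1.251\\
Poisson & 1 & any & 1.172 & 1.147 & 2.319\\
stationary & 1 & $(1-e^{-\gamma})^{100}$ & 1.268 & 1.211 & 2.899\\
stationary & 1 & any & 1.582 & 1.368 & 4.311\\
stationary & 2 & any & 1.869 & 1.465 & 5.184\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have found all pure equilibria of the PRCG, and the exact condition for
their existence, under finite power limits, stationary traffic, a delay
moment constraint and continuous monotone interference. The best
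equilibrium dominates every feasible allocation once the sources are slowed
by a constant factor. For average delay, the optimal factor over S-shaped
packet success functions is $e/(e-1)$ in general and $4-2\sqrt2$ for
Poisson sources, and periodic traffic is the worst case. The model does not
include circuit power, delay outage constraints, or powers and rates that
adapt to the queue state, and our results make no claim about them.

\end{document}
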